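# Nonparametric estimation of the conditional survival function under dependent censoring when cure status is partially known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that individuals known to be cured make it possible to dispense with independent censoring in the mixture cure model. The survival and censoring times are joined by an unknown copula, common to all covariate values, and both conditional margins are nonparametric. No copula family, regression structure or exclusion restriction is imposed. With one continuous covariate and a smooth copula, the conditional survival function is identified up to an error of order $p_*^2$, where $p_*$ is the smallest probability of being uncured. This order is sharp, and identification is exact when $p_*=0$. With a second covariate, a crossing condition gives exact identification over the range of the cure probability, without smoothness of the copula at the boundary and without $p_*=0$. For one covariate and $p_*=0$, we construct a product-limit estimator whose product runs over covariate values. It converges uniformly at the rate $n^{-2/5}$ up to a logarithmic factor. No estimator can improve on $n^{-2/5}$, even when censoring is known to be independent.

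## 1 Introduction

In many survival studies part of the population never experiences the event of interest. The mixture cure model of Boag (1949) describes such data through the probability of being uncured, or incidence, and the survival function of the uncured, or latency. Xu and Peng (2014) and López-Cheda et al. (2017) estimated both nonparametrically from the conditional product-limit estimator of Beran (1981).

Sometimes a censored subject is known to be cured, for instance after a diagnostic test. This information was used by Laska and Meisner (1992), Betensky and Schoenfeld (2001), Wu et al. (2014) and Karakatsoulis (2024). Safari, López-de-Ullibarri and Jácome (2021) asked what it contributes when the effect of a continuous covariate is left unspecified. They assumed conditionally independent censoring and looked for a reduction in variance.

Independent censoring is often the most doubtful assumption in such an analysis, and ordinary censored data cannot check it (Tsiatis, 1975). Existing remedies restrict the dependence or the margins:

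- The copula may be taken as known (Zheng and Klein, 1995; Li, Tiwari and Guha, 2007).
- It may belong to a parametric family, with parametric or semiparametric margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024). For cure models, see Delhelle and Van Keilegom (2025) and Delhelle, El Ghouch and Van Keilegom (2026).
- It may be unspecified, if both margins have proportional hazards that the covariates move separately (Heckman and Honoré, 1989).
- The margins may be nonparametric under exclusion restrictions. Hiabu, Lo and Wilke (2025) identify a parameter of an Archimedean copula, and Tedesco (2026) identifies the whole Archimedean generator. For a general copula, Shih, Lo and Wilke (2026) identify ratios of covariate effects, but not the survival function.

None of these papers uses subjects diagnosed as cured. We show that with such subjects the copula and both conditional margins can be nonparametric at once, with no exclusion restriction. To our knowledge this is the first result of that kind. The mechanism is that the survivors at one covariate value have the same latent composition as the cured at a more favourable value. The censoring of the latter is observed, and it reveals how censoring selects among the former.

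Section 2 gives the model, the identification theorems, the estimator and its rate. It also points out an error in the identity underlying the estimator of Safari et al. (2021). Section 3 discusses limitations. Assumptions and proofs are collected in the Appendix.

## 2 Mixture cure model with dependent censoring and partially known cure status

### 2.1 Model notation

Let $Y$ be the survival time, with $Y=\infty$ for the cured. Let $C$ be the censoring time and $X\in\mathcal X$ the covariate. Put $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$ and $\nu=\mathbf 1(Y=\infty)$. Let $\xi$ indicate that the cure status is known, so that $Z=\xi\nu$ marks the known cured. The data are $n$ independent copies of $(X,T,\delta,Z)$.

Write $F(t|x)=1-S(t|x)$ and $G(t|x)$ for the conditional distribution functions of $Y$ and $C$. Then $S=1-p+pS_0$, where $p(x)$ is the incidence and $S_0$ the latency. We replace conditional independence by
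$$
P(Y\le t,\ C\le s\mid X=x)=\mathcal C\{F(t|x),G(s|x)\},\tag{1}
$$
where the copula $\mathcal C$, with density $c$, is unknown and does not depend on $x$. Equivalently, $Y=F^{-1}(U|X)$ and $C=G^{-1}(V|X)$, where $(U,V)\sim\mathcal C$ is independent of $X$. The subject is cured when $U>p(X)$.

Define
$$
Q(u,v)=P(U>u,V>v),\qquad q(u,v)=-\partial_vQ(u,v),\qquad \varphi(v,x)=F\{G^{-1}(v|x)\,|\,x\}.
$$
With $v=G(t|x)$, the law of $(T,\delta,\nu)$ given $X=x$ is described by
$$
\begin{aligned}
R(t|x)&=P(T>t\mid X=x)=Q\{\varphi(v,x),v\},\\
R^c(t|x)&=P(T>t,\nu=1\mid X=x)=Q\{p(x),v\},\\
H^0(t|x)&=P(T\le t,\delta=0\mid X=x)=\int_0^v q\{\varphi(s,x),s\}\,ds .
\end{aligned}\tag{2}
$$
In particular, a subject censored at $t$ is cured with probability
$$
\rho(t,x)=\frac{q\{p(x),v\}}{q\{\varphi(v,x),v\}}.\tag{3}
$$

A cured subject is recognized with probability $\pi(t,x)=P(\xi=1\mid\nu=1,C=t,X=x)>0$. This probability need not be known.

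**Proposition 1.** *Under Assumptions 1 and 2, the conditional laws of $(T,\delta,Z)$ determine $R$, $R^c$ and $H^0$ in each of the following settings.*

1. *The function $\pi$ is known.*
2. *It does not depend on $t$, and follow-up is sufficient: for each $x$, some $t$ has $F(t|x)=p(x)$ and $G(t|x)<1$.*
3. *It is constant, and $\inf_xp(x)=0$.*
4. *It does not depend on $x$, all $G(\cdot|x)$ have the same support, and $p(x_0)=0$ for some $x_0$.*

The last two settings use a device from learning with positive and unlabelled data (Elkan and Noto, 2008). They do not require sufficient follow-up.

We call two models $(\mathcal C,F,G)$ and $(\widetilde{\mathcal C},\widetilde F,\widetilde G)$ *equivalent* if they have the same $R$, $R^c$ and $H^0$ for all $t$ and $x$. Equivalent models have the same incidence, since $R^c(0|x)=1-p(x)$. Identification of $S$ therefore carries over to the latency.

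### 2.2 Identification results

The first theorem needs only one continuous covariate that moves the incidence. The same covariate may also affect the latency and the censoring time.

**Theorem 1.** *Let two equivalent models satisfy Assumptions 1 and 3. Let $0\le p_*<p^*<1$ and $v_0,\kappa\in(0,1)$. Suppose that, in the first model, for every $u\in(p_*,p^*]$ there is $x_u\in\mathcal X$ with*
$$
p(x_u)=u,\qquad \varphi(v_0,x_u)\le\kappa u.\tag{4}
$$
*Then, whenever $p(x)\le p^*$ and $G(t|x)\le v_0$,*
$$
|\widetilde S(t|x)-S(t|x)|+|\widetilde G(t|x)-G(t|x)|\le Lp_*^2 ,
$$
*and $|\widetilde{\mathcal C}-\mathcal C|\le Lp_*^2$ on $[0,p^*]\times[0,v_0]$. The constant $L$ depends only on $\kappa$, on $a=1-Q(p^*,v_0)$, and on a bound for the two copula densities, their reciprocals and their gradients on $[0,(1+a)/2]^2$.*

The inequality in (4) says that the latency is still at least $1-\kappa$ at the $v_0$-quantile of the censoring time. It restricts the time range, as is usual for product-limit estimators.

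**Corollary 1.** *Suppose that the true model satisfies (4) with $p_*=0$. Among all models satisfying Assumptions 1 and 3, the functions in (2) determine $S$ and $G$ wherever $p(x)\le p^*$ and $G(t|x)\le v_0$. They also determine $\mathcal C$ on $[0,p^*]\times[0,v_0]$. If (4) holds for each $v_0<1$, with $\kappa$ depending on $v_0$, identification extends over the whole follow-up.*

In the two simulation designs of Safari et al. (2021), the smallest incidence is about $0.001$ and exactly $0$, respectively. When $p_*>0$, the order in Theorem 1 cannot be improved.

**Proposition 2.** *There is $\epsilon>0$ with the following property. For every $p_*\in(0,1/4]$, two equivalent models satisfy the hypotheses of Theorem 1, with $p^*=v_0=\kappa=1/2$ and bounds free of $p_*$, and their survival functions differ by $\epsilon p_*^2$ at a point of the stated region.*

A second covariate removes the need for a nearly cured subpopulation. It also admits copulas that are singular at the boundary, such as the Gaussian, Clayton and Gumbel copulas.

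Call two incidence values $p_1,p_2$ *linked* if there is a continuous nondecreasing function $\gamma$ on $[0,v_0]$ such that, for every $v\in(0,v_0]$, some $x_1,x_2\in\mathcal X$ satisfy
$$
p(x_i)=p_i,\qquad \varphi(v,x_i)=\gamma(v),\qquad i=1,2.\tag{5}
$$
The points $x_i$ may vary with $v$. Thus curves $\varphi(\cdot,x)$ with the two incidences are required to meet at every level $v$.

**Theorem 2.** *Let two equivalent models satisfy Assumptions 1 and 2, and let $v_0\in(0,1)$. Let $I\subset[0,1)$ be an interval with infimum $p_*$. Suppose that, in the first model, any two points of $I$ are joined by a finite chain of links. If $p(x)\in I$ and $G(t|x)\le v_0$, then:*

(i) *$\widetilde S(t|x)=S(t|x)$ whenever $F(t|x)\in I$;*

(ii) *in all cases, $|\widetilde S(t|x)-S(t|x)|\le p_*$ and $|\widetilde G(t|x)-G(t|x)|\le p_*$.*

*Moreover, $|\widetilde{\mathcal C}-\mathcal C|\le p_*$ on $I\times[0,v_0]$.*

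As an example, let $\mathcal X\subset\mathbb R^2$ be open and connected. Take a logistic incidence with slope $\beta_1$ and a latency $\exp\{-\lambda\Lambda_0(t)\}$, where $\lambda=\exp(\beta_2^\top x)$ and $\beta_1,\beta_2$ are linearly independent. Let $G$ be free of $x$, and suppose that $y=\Lambda_0\{G^{-1}(v)\}$ is bounded for $v\le v_0$.

Then $\varphi=p(1-e^{-\lambda y})$, and $(p,\lambda)$ ranges over an open set. The derivative of $\log\varphi$ in $\log\lambda$ is $\lambda y/(e^{\lambda y}-1)$, which is locally bounded away from zero, uniformly in $v$. A small change of $p$ can therefore be offset by a small change of $\lambda$ at each $v$. Nearby incidences are linked, and Theorem 2 applies with $I=p(\mathcal X)$. None of this structure is required of the competing model.

### 2.3 Proposed estimator

From now on $X\in[0,1]$, the incidence increases from $p(0)=0$, and $\pi$ is an unknown constant.

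For a level $v$, define the matched covariate value $\sigma_v(x)$ by $p\{\sigma_v(x)\}=\varphi(v,x)$. At that level, the subjects at risk at $x$ and the cured at risk at $\sigma_v(x)$ correspond to the same event $\{U>\varphi(v,x),V>v\}$. The denominator of (3) at $x$ is thus its numerator at $\sigma_v(x)$. The iterates $x_j=\sigma_v^j(x)$ tend to $0$, and $q(0,v)=1$. Hence
$$
-\partial_vQ\{p(x),v\}=\prod_{j=0}^{\infty}\rho\{G^{-1}(v|x_j),x_j\}.\tag{6}
$$
By (2), the function $Q\{p(\cdot),v\}$, together with $R$ and $R^c$, determines $G^{-1}(v|\cdot)$ and $\sigma_v$. So (6) is a closed evolution equation with initial value $1-p$. The estimator solves its empirical version.

All smoothers below are local linear, with kernel $K$ and bandwidth $h$ in each coordinate. The time horizon $\bar t$ is that of Assumption 4.

- Regress $\mathbf 1(T_i>t)$ on $X_i$ to obtain $\widehat R(t|x)$.
- Regress $Z_i\mathbf 1(T_i>t)$ on $X_i$. Let $\widehat\pi$ be the fit at $t=x=0$, and let $\widehat R^c(t|x)$ be the fit divided by $\widehat\pi$.
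- Regress $Z_i$ on $(T_i,X_i)$ among the censored subjects with $T_i\le\bar t$. Let $\widehat\rho(t,x)$ be the fit divided by $\widehat\pi$.

Put $\eta=1/\lceil h^{-2}\rceil$ and $v_k=k\eta$ for $0\le k\le k_0=\lfloor v_0/\eta\rfloor$. Fix a number $J$ of factors. The functions $z_k$ below estimate $Q\{p(\cdot),v_k\}$. They are computed on the grid $\{0,\eta,\dots,1\}$ and interpolated linearly.

**Step 1.** On the grid, set $z_0(x)=\widehat R^c(0|x)$.

**Step 2.** Given $z_k$ and $x\in[0,1]$, let $t_k(x)$ be the smallest minimizer of $|\widehat R^c(t|x)-z_k(x)|$ over $t\in[0,\bar t]$.

**Step 3.** Let $\widehat\sigma_k(x)$ be the smallest $y\in[0,x]$ with $z_k(y)\le\widehat R\{t_k(x)|x\}$. If there is none, set $\widehat\sigma_k(x)=x$.

**Step 4.** If $k<k_0$, put $x_0=x$ and $x_{j+1}=\widehat\sigma_k(x_j)$ for each grid point $x$, set
$$
z_{k+1}(x)=z_k(x)-\eta\prod_{j=0}^{J-1}\widehat\rho\{t_k(x_j),x_j\},
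$$
and return to Step 2.

**Step 5.** Given $(t,x)$, let $\hat k$ be the smallest minimizer of $|z_k(x)-\widehat R^c(t|x)|$ over $k\le k_0$. Set
$$
\widehat S(t|x)=z_0\{\widehat\sigma_{\hat k}(x)\},\qquad \widehat G(t|x)=v_{\hat k}.\tag{7}
$$

Survival at $x$ is thus estimated by the cure probability at the matched covariate value. If a preliminary fit is undefined, the output may be set arbitrarily.

### 2.4 Asymptotic results

**Theorem 3.** *Suppose that Assumptions 1, 4 and 5 hold. Let $h=(\log n/n)^{1/5}$, and let $J$ satisfy $\kappa^J\le h^2$ and $J\le(\log n)^2$. There is a constant $L$ such that, with probability $1-O(n^{-2})$,*
$$
\sup_{x\in[0,1],\ G(t|x)\le v_0}\Big\{|\widehat S(t|x)-S(t|x)|+|\widehat G(t|x)-G(t|x)|\Big\}\le LJh^2
$$
*and $\max_{k\le k_0}\sup_x|z_k(x)-Q\{p(x),v_k\}|\le LJh^2$. The constants are uniform over models that satisfy Assumption 4 with common bounds. In particular, if $J=\lceil A\log n\rceil$ with $A\ge 2/\{5\log(1/\kappa)\}$, both errors are*
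$$
O\{n^{-2/5}(\log n)^{7/5}\}\quad\text{almost surely.}
$$

The choice $J=\lfloor(\log n)^2\rfloor$ needs no knowledge of $\kappa$ and costs one more logarithm. Although $\widehat\rho$ is a bivariate smoother, the rate is univariate because (6) integrates it along curves. The same effect underlies marginal integration (Newey, 1994; Linton and Nielsen, 1995).

The classical argument for regression (Stone, 1980) shows that the power of $n$ is optimal.

**Proposition 3.** *There is $\epsilon>0$ with the following property. For all large $n$, two models with independent censoring and $\pi=1$ satisfy Assumptions 1 and 4, with $v_0=1/2$ and bounds free of $n$, and under one of them any given estimator of $S(1/2\,|\,1/2)$ errs by at least $n^{-2/5}/4$ with probability at least $\epsilon$.*

In this setting, not knowing the copula therefore costs at most a logarithmic factor in the rate.

### 2.5 Role of the cure status

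If $Z$ is discarded, the law of $(X,T,\delta)$ is reproduced by a model with independent censoring (Tsiatis, 1975). The independence copula does not depend on $x$, so (1) alone identifies nothing about the dependence. With the cure status, independence becomes refutable, because by (2) and (3) it forces $\rho=R^c/R$.

Safari et al. (2021) use the cure status differently, by keeping the known cured in the risk set after they are censored. This does not give the cumulative hazard, even under independent censoring. Let $H^1(t|x)=P(T\le t,\delta=1\mid X=x)$. Under independence and a constant $\pi$, the population version of their cumulative hazard estimator is
$$
\int_0^t\frac{dH^1(s|x)}{R(s|x)+P(T\le s,Z=1\mid X=x)}
=\int_0^t\frac{dF(s|x)}{S(s|x)+\pi\{1-p(x)\}\dfrac{G(s|x)}{1-G(s|x)}} .
$$
This is strictly smaller than $-\log S(t|x)$ whenever $F(t|x)>0$ and $G(t|x)<1$. The discrepancy comes from equations (A2) and (A3) of their arXiv version, which treat $Y$ as independent of an event that implies $Y=\infty$. We do not use their asymptotic results.

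## 3 Discussion

The known cured reveal the selection produced by censoring, which ordinary censored data cannot do at any sample size. Together with variation in the cure probability, this is enough to recover the survival function without choosing a copula family or a regression model.

Two substantive assumptions remain. First, the copula must not change with the covariates used for matching. It may depend on further covariates, since the identification results can be applied conditionally on them. Second, cured subjects must be recognizable at every censoring time, with no false positives. This suits a diagnostic test, but it excludes cure declared only after a fixed threshold.

Several questions are left open. We do not know whether Theorem 1 extends to copulas that are singular at the origin. No estimator is given for the setting of Theorem 2. A logarithmic gap separates Theorem 3 from Proposition 3. Limit distributions, bandwidth selection and finite-sample performance have not been studied.

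## Appendix

**Assumption 1.** For each $x$, the functions $F(\cdot|x)$ and $G(\cdot|x)$ are continuous and vanish at $0$, and $p(x)<1$. The distribution $G(\cdot|x)$ is proper and strictly increasing until it reaches $1$. The function $\pi(\cdot,x)$ is positive and continuous.

**Assumption 2.** The density $c$ is positive and continuous on $(0,1)^2$, and $q$ exists and is continuous on $[0,1)\times(0,1)$.

**Assumption 3.** The density $c$ is positive and continuously differentiable on $[0,1)^2$.

Assumption 3 implies Assumption 2. It holds for the Frank and Plackett copulas and for shared gamma frailty. It also holds for mixtures of a Bernstein copula with independence, which are dense among all copulas.

**Assumption 4.**

(i) $X$ has a density on $[0,1]$ that is bounded away from $0$ and $\infty$, and $\pi$ is constant.

(ii) $p$ is $C^2$, with $p(0)=0$ and $p'>0$ on $[0,1]$. The density $c$ is positive and $C^2$ on $[0,1)^2$.

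(iii) There are $\bar t$ and $v_0>0$ with $v_0<G(\bar t|x)<1$ for all $x$. On $\mathcal D=[0,\bar t]\times[0,1]$, the functions $F$ and $G$ are $C^2$ and $\partial_tG>0$.

(iv) For some $\kappa\in(0,1)$, $\varphi(v_0,x)\le\kappa p(x)$ for all $x$.

**Assumption 5.** $K$ is a symmetric $C^2$ probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

Throughout, $f=-\partial_uQ$ and $\ell=\log q$, and tildes refer to the second model. The constant $L$ may change from line to line. Under Assumption 2, $q$ is positive on $[0,1)\times(0,1)$ and nonincreasing in $u$, and $Q$ is strictly decreasing in each argument on $[0,1)^2$. Under Assumption 3,
$$
q(u,v)=1-\int_0^uc(s,v)\,ds,\qquad f(u,v)=1-\int_0^vc(u,s)\,ds,\tag{A1}
$$
and both functions are bounded away from zero on compact subsets of $[0,1)^2$.

**Proof of Proposition 1.** The functions $R$ and $H^0$ are observable, and
$$
R^c(t|x)=E\{Z\mathbf 1(T>t)/\pi(T,x)\mid X=x\}.
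$$
It suffices to recover $\pi$.

In setting 2, all subjects at risk near the end of follow-up are cured. So $\pi(x)$ is the limit of $P(Z=1\mid T>t,X=x)$ as $t$ increases to that endpoint.

In setting 3, $\pi=\sup_xP(Z=1\mid X=x)$.

In setting 4, $P(Z=1\mid T=t,\delta=0,X=x)=\pi(t)\rho(t,x)$, which is continuous in $t$. Since $\rho\le1$ with equality at $x_0$, its maximum over $x$ is $\pi(t)$. ∎

Both identification proofs compare the censoring scales of the two models. For $u\in[0,1)$, define $\theta(u,v)$ by
$$
\widetilde Q\{u,\theta(u,v)\}=Q(u,v).
$$
Then $\theta(u,\cdot)$ is an increasing homeomorphism of $[0,1]$. On $(0,1)$ it has the continuous derivative
$$
\theta'(u,v)=q(u,v)/\widetilde q\{u,\theta(u,v)\}.\tag{A2}
$$

**Lemma 1.** *Let two equivalent models satisfy Assumptions 1 and 2. Then*
$$
|\widetilde{\mathcal C}(u,v)-\mathcal C(u,v)|\le|\theta(u,v)-v|\le u.\tag{A3}
$$
*If $v=G(t|x)\in(0,1)$, $u=F(t|x)$, $\tilde u=\widetilde F(t|x)$ and $p=p(x)$, then*
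$$
\widetilde G(t|x)=\theta(p,v),\qquad
\widetilde Q\{\tilde u,\theta(p,v)\}=Q(u,v),\qquad
\widetilde q\{\tilde u,\theta(p,v)\}\,\theta'(p,v)=q(u,v).\tag{A4}
$$

*Proof.* We have $\widetilde{\mathcal C}(u,v)-\mathcal C(u,v)=\widetilde Q(u,v)-\widetilde Q(u,\theta)$, and $\widetilde Q$ is 1-Lipschitz in each argument. The common value $Q(u,v)=\widetilde Q(u,\theta)$ lies in both $[1-v-u,\,1-v]$ and $[1-\theta-u,\,1-\theta]$. These facts give (A3).

The first two identities in (A4) express the equality of $R^c$ and of $R$ in the two models. After a change of variable, equality of $H^0$ reads
$$
\int_0^vq\{\varphi(s,x),s\}\,ds=\int_0^v\widetilde q\big[\widetilde F\{G^{-1}(s|x)|x\},\theta(p,s)\big]\,\theta'(p,s)\,ds .
$$
Both integrands are continuous on $(0,1)$, so differentiation gives the third identity. ∎

**Proof of Theorem 1.** We iterate a matching map towards a fixed point. Iterations of this kind are familiar in identification theory; see Elbers and Ridder (1982), Torgovitsky (2015) and Tedesco (2026, Theorem 2). Here the map itself depends on the unknown copula, so the iteration is combined with Gronwall's inequality in $v$.

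Any point at which $Q$ or $\widetilde Q$ is at least $1-a$ lies in $[0,a]^2$. This covers all points used below, so every $O(\cdot)$ term is uniform. For $0\le u\le p^*$ and $0<v\le v_0$, put
$$
w(u,v)=\log\theta'(u,v),\qquad \alpha(v)=\frac{\widetilde c(0,v)}{\widetilde f(0,v)},\qquad \Delta(v)=\sup_{u\le p^*}|\theta(u,v)-v|,
$$
$$
\psi(u,v)=w(u,v)+\alpha(v)\{\theta(u,v)-v\}.
$$
By (A2), $w$ is bounded, and so $\Delta$ is continuous.

*One matching step.* Let $u\in(p_*,p^*]$ and $t=G^{-1}(v|x_u)$. Put $u_1=F(t|x_u)$ and $\tilde u_1=\widetilde F(t|x_u)$, so that $u_1\le\kappa u$ and $\tilde u_1\le u$. Use (A4) for $w(u,v)$ and (A2) for $w(u_1,v)$. The terms $\ell(u_1,v)$ cancel, leaving
$$
w(u,v)-w(u_1,v)=\widetilde\ell\{u_1,\theta(u_1,v)\}-\widetilde\ell\{\tilde u_1,\theta(u,v)\}.
$$
The two points on the right lie on the level curve $\widetilde Q=Q(u_1,v)$. This curve is monotone, so by (A3) the arc between them lies in $[0,u]\times[v-u,v+u]$.

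Parametrize the arc by its second coordinate. The first coordinate then has derivative $-\widetilde q/\widetilde f$. Since $\partial_u\widetilde\ell=-\widetilde c/\widetilde q$, the derivative of $\widetilde\ell$ along the arc is $\partial_v\widetilde\ell+\widetilde c/\widetilde f$. By (A1), the first term is $O(u)$ and the second is $\alpha(v)+O(u)$. Hence
$$
w(u,v)-w(u_1,v)=\{\alpha(v)+O(u)\}\{\theta(u_1,v)-\theta(u,v)\}.
$$
Together with (A3), this gives
$$
|\psi(u,v)-\psi(u_1,v)|\le Lu\min\{u,\Delta(v)\}.\tag{A5}
$$

*Behaviour near $u=0$.* By (A1), $\ell(u,v)=-c(0,v)u+O(u^2)$, and likewise for $\widetilde\ell$. From (A2) and (A3),
$$
w(u,v)=\{\widetilde c(0,v)-c(0,v)\}u+O(u^2).
$$
Also $\theta(u,v)-v=\int_0^v\{e^{w(u,s)}-1\}\,ds$. Therefore $\psi(u,v)=\beta(v)u+O(u^2)$ for some function $\beta$.

Inserting this in (A5) yields $|\beta(v)|(1-\kappa)u\le Lu^2$ for all $u\in(p_*,p^*]$. Letting $u\downarrow p_*$ gives $|\beta(v)|\le Lp_*$, so
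$$
|\psi(u,v)|\le Lp_*^2\qquad(0\le u\le p_*).\tag{A6}
$$

*Iteration.* Starting from any $u\le p^*$, repeat the step $u\mapsto u_1$ until the sequence enters $[0,p_*]$. The $j$th term is at most $\kappa^j$. If the sequence never enters, then $p_*=0$ and $\psi$ tends to zero along it. Summing (A5) and using (A6), we obtain in either case
$$
|\psi(u,v)|\le L\{p_*^2+\Delta(v)\}.
$$
The same bound follows for $|w|$, and then for $|\theta'-1|$. Thus $\Delta(v)\le Lp_*^2+L\int_0^v\Delta(s)\,ds$, and Gronwall's inequality gives $\Delta\le Lp_*^2$ on $[0,v_0]$.

The bounds for the copula and for $G$ now follow from (A3) and (A4). Finally, in the notation of (A4), the points $(\tilde u,\theta(p,v))$ and $(u,\theta(u,v))$ lie on one level curve of $\widetilde Q$. Since $\widetilde q/\widetilde f$ is bounded, $|\tilde u-u|\le L\Delta(v)\le Lp_*^2$. Corollary 1 is the case $p_*=0$. ∎

**Proof of Proposition 2.** In the first model take independent censoring, $\mathcal X=[p_*,1/2]$, $G(t|x)=t$ on $[0,1]$, and
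$$
F(t|x)=x\min\{1,(2t-1/2)_+\}.
$$
Condition (4) holds with $p^*=v_0=\kappa=1/2$.

Choose smooth functions $A$ and $B$ with compact supports in $(0,1)$ and $(0,1/4)$. Require $|A'|\le1/2$, $A(1/2)>0$, $0\le B\le1$ and $b=\int B>0$. In the second model, define $Y$ and $C$ from $(U,V)$ by the same formulas as in the first, but give $(U,V)$ the density
$$
1+p_*A'(u/p_*)B(v).
$$
The density changes only on $(0,p_*)\times(0,1/4)$, and the $V$-marginal of that rectangle is preserved. On the rectangle, $(T,\delta,\nu)=(V,0,0)$ for every $x$. The models are therefore equivalent.

Now $V$ is still uniform, while $U$ has distribution function $\Psi(u)=u+bp_*^2A(u/p_*)$. So $\widetilde F=\Psi\circ F$, and
$$
\widetilde c\{\Psi(u),v\}=\frac{1+p_*A'(u/p_*)B(v)}{1+bp_*A'(u/p_*)} .
$$
This density, its reciprocal and its gradient are bounded uniformly in $p_*$. At $t=1/2$ and $x=p_*$ we have $\widetilde F-F=bA(1/2)p_*^2$. ∎

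**Proof of Theorem 2.** Let $p_1,p_2$ be linked by $\gamma$, and write $\theta_i=\theta(p_i,\cdot)$. We show that $\theta_1=\theta_2$ on $[0,v_0]$, by a last-crossing argument in the spirit of Zheng and Klein (1995).

By (5) and (A4), for each $v\in(0,v_0]$ there is $\gamma_i(v)\in[0,p_i]$ with
$$
\widetilde Q\{\gamma_i(v),\theta_i(v)\}=Q\{\gamma(v),v\},\qquad
\widetilde q\{\gamma_i(v),\theta_i(v)\}\,\theta_i'(v)=q\{\gamma(v),v\}.\tag{A7}
$$
The first equation determines $\gamma_i(v)$ and shows that $\gamma_i$ is continuous.

We claim that $\gamma_i$ is nondecreasing. As $v'\downarrow v$, monotonicity of $\gamma$ and (A7) give
$$
\widetilde Q\{\gamma_i(v'),\theta_i(v')\}-\widetilde Q\{\gamma_i(v),\theta_i(v')\}
\le Q\{\gamma(v),v'\}-\widetilde Q\{\gamma_i(v),\theta_i(v')\}=o(v'-v).
$$
If $\gamma_i(v)>0$, positivity and continuity of $\widetilde c$ imply that $\widetilde Q$ decreases at least linearly in its first argument near $(\gamma_i(v),\theta_i(v))$. Hence $\{\gamma_i(v)-\gamma_i(v')\}_+=o(v'-v)$. The same is trivial if $\gamma_i(v)=0$. So the continuous function $\gamma_i$ has nonnegative lower right Dini derivatives, which proves the claim.

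Suppose that $\theta_1(s_1)>\theta_2(s_1)$ for some $s_1\le v_0$. Let $s_0\ge0$ be the last point before $s_1$ at which $\theta_1=\theta_2$. On $(s_0,s_1]$ we have $\theta_1>\theta_2$, and so $\gamma_1<\gamma_2$ by (A7). For $\theta_2(s_0)<s\le\theta_2(s_1)$ we have $\theta_1^{-1}(s)\le\theta_2^{-1}(s)$, and therefore
$$
\gamma_1\{\theta_1^{-1}(s)\}\le\gamma_2\{\theta_2^{-1}(s)\}.
$$
Since $\widetilde q$ is positive and nonincreasing in its first argument,
$$
\int_{\theta_1(s_0)}^{\theta_1(s_1)}\widetilde q\big[\gamma_1\{\theta_1^{-1}(s)\},s\big]\,ds>
\int_{\theta_2(s_0)}^{\theta_2(s_1)}\widetilde q\big[\gamma_2\{\theta_2^{-1}(s)\},s\big]\,ds .
$$
By (A7), both sides equal $\int_{s_0}^{s_1}q\{\gamma(v),v\}\,dv$, a contradiction. By symmetry, $\theta_1=\theta_2$.

Following chains of links, $\theta(u,v)$ has a common value $\theta(v)$ for all $u\in I$. By (A3), $|\theta(v)-v|\le p_*$, which gives the bounds for $G$ and $\mathcal C$.

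Now let $p(x)\in I$ and $v=G(t|x)\le v_0$. For every $u\in I$,
$$
\widetilde Q\{\widetilde F(t|x),\theta(v)\}=Q\{F(t|x),v\},\qquad \widetilde Q\{u,\theta(v)\}=Q(u,v).
$$
So $\widetilde F(t|x)-u$ and $F(t|x)-u$ have the same sign. If $F(t|x)\in I$, taking $u=F(t|x)$ proves (i). Otherwise $F(t|x)$ lies below every point of $I$, and so does $\widetilde F(t|x)$. Both then belong to $[0,p_*]$, which proves (ii). ∎

The next lemma contains all the probabilistic input for Theorem 3. For $y=(t,x)$, write $G(y)=G(t|x)$.

**Lemma 2.** *Under the conditions of Theorem 3, there is a random function $N$ on $\mathcal D$ such that the following bounds hold uniformly, with probability $1-O(n^{-2})$.*

(a) *$\widehat R-R$, $\widehat R^c-R^c$ and $\widehat\pi-\pi$ are $O(h^2)$.*

(b) *$\log\widehat\rho=\log\rho+N+O(h^2)$, where $N=O(h^{3/2})$ and $\nabla N=O(h^{1/2})$.*

(c) *$\eta\sum_{l=0}^kb_lN(y_l)=O(h^2)$ for every member of any prescribed family of at most $n^2$ nonrandom sequences $(b_l,y_l)_{l\le k}$ with $k\le k_0$, $|b_l|\le1$, $y_l\in\mathcal D$ and $G(y_l)=v_l$.*

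*Proof.* We use Bernstein's inequality in the following form. Suppose that independent centred variables have absolute values and variances $O(B)$, with $B\log n\le n$. Then their mean is $O\{(B\log n/n)^{1/2}\}$ outside an event of probability $O(n^{-\lambda})$, for any fixed $\lambda$. The bound is $O(h^2)$ for $B=h^{-1}$ and $O(h^{3/2})$ for $B=h^{-2}$.

Uniformity follows from a union bound over a grid of polynomial size. Indeed, the kernel weights and their gradients have Lipschitz constants polynomial in $n$. For the indicators $\mathbf 1(T_i>t)$, split the weights into positive and negative parts. The resulting sums are monotone in $t$ and have Lipschitz expectations.

(a) In the univariate fits, the normalized design matrix and response vector are within $O(h^2)$ of their expectations. The expected design matrix has eigenvalues bounded away from zero, also at the boundary. Since $R$ and $\pi R^c$ are $C^2$, the fits computed from the expectations have error $O(h^2)$. As $R^c(0|0)=1$, part (a) follows.

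(b) Put $W_i=(T_i,X_i)$, $I_i=\mathbf 1(\delta_i=0,T_i\le\bar t)$ and $\varepsilon_i=I_i\{Z_i-\pi\rho(W_i)\}$, so that $E(\varepsilon_i\mid W_i)=0$. For $y=(t,x)$, define
$$
d_i(y)=\Big(1,\frac{T_i-t}h,\frac{X_i-x}h\Big)^{\!\top},\qquad
\omega_i(y)=\frac1{h^{2}}K\Big(\frac{T_i-t}h\Big)K\Big(\frac{X_i-x}h\Big),
$$
$$
\widehat M=\frac1n\sum_iI_i\omega_id_id_i^\top,\qquad M=E\widehat M,\qquad \zeta=\frac1n\sum_i\omega_id_i\varepsilon_i .
$$
The subdensity of $W_i$ on $\{I_i=1\}$ is bounded away from $0$ and $\infty$ on $\mathcal D$. Each smoothing window has at least one quadrant in $\mathcal D$. Hence $M^{-1}=O(1)$, and also $\nabla M=O(h^{-1})$. By Bernstein's inequality, $\widehat M-M$, $\zeta$ and $h\nabla\zeta$ are $O(h^{3/2})$.

By (3), $\rho$ is positive and $C^2$ on $\mathcal D$. With $e_1=(1,0,0)^\top$, Taylor's formula gives
$$
\widehat\pi\widehat\rho-\pi\rho=e_1^\top\widehat M^{-1}\zeta+O(h^2)=e_1^\top M^{-1}\zeta+O(h^2).
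$$
Part (b) follows with $N=e_1^\top M^{-1}\zeta/(\pi\rho)$.

(c) The sum equals $n^{-1}\sum_i\varepsilon_i\Omega(W_i)$ for a nonrandom function $\Omega$ on $\mathcal D$ with
$$
|\Omega(y)|\le L\eta h^{-2}\,\#\{l:\|y-y_l\|_\infty\le h\}.
$$
Since $G$ is Lipschitz, every index counted satisfies $|v_l-G(y)|\le Lh$. There are $O(h/\eta)$ such indices, so $\Omega=O(h^{-1})$. Integrating the displayed bound gives $\int|\Omega|=O(1)$. The summands therefore have variance $O(h^{-1})$, and Bernstein's inequality with a union bound proves (c). ∎

**Proof of Theorem 3.** We work on the event of Lemma 2, with the nonrandom family specified below, and take $n$ large. Put
$$
\Delta_k=h^2+\max_{l\le k}\sup_x|z_l(x)-Q\{p(x),v_l\}|.
$$
Linear interpolation contributes $O(\eta^2)$ to this supremum, so $\Delta_0=O(h^2)$. Assume inductively that $\Delta_k\le h$, and write $v=v_k$ and $\Delta=\Delta_k$. No constant below depends on $k$.

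*Accuracy of Step 2.* For $x\in[0,1]$, let $\hat v=G\{t_k(x)|x\}$ and $\hat u=F\{t_k(x)|x\}$. Since $\widehat\rho>0$,
$$
R^c(\bar t|x)<Q\{p(x),v_0\}-h\le z_k(x)\le z_0(x)= R^c(0|x)+O(h^2).
$$
So $R^c(\cdot|x)$ comes within $O(h^2)$ of $z_k(x)$ on $[0,\bar t]$. Lemma 2(a) then gives
$$
Q\{p(x),\hat v\}=z_k(x)+O(h^2).\tag{A8}
$$
Since $q$ and $\partial_tG$ are bounded below, it follows that
$$
\hat v-v,\qquad t_k(x)-G^{-1}(v|x),\qquad \hat u-\varphi(v,x)\qquad\text{are all }O(\Delta).\tag{A9}
$$

*Accuracy of Step 3.* Let $y=\widehat\sigma_k(x)$. We claim that
$$
Q(\hat u,\hat v)=z_k(y)+O(h^2)+O(\Delta)\,\mathbf 1(y=0<x).\tag{A10}
$$
Note that $\widehat R\{t_k(x)|x\}=Q(\hat u,\hat v)+O(h^2)$. There are four cases.

- If $x=0$, then $\hat u=p(x)=0$, and (A10) is (A8).
- If the inequality in Step 3 has no solution, then $y=x$ and $Q(\hat u,\hat v)\le z_k(x)+O(h^2)$. The reverse bound follows from $\hat u\le p(x)$ and (A8).
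- If its smallest solution is positive, equality holds there by continuity of $z_k$.
- If its smallest solution is $0<x$, then $z_k(0)-O(h^2)\le Q(\hat u,\hat v)\le1-\hat v=z_k(0)+O(\Delta)$.

This proves (A10). Since $f$ is bounded below, (A9) and (A10) imply
$$
p(y)-\hat u=O(\Delta).\tag{A11}
$$

*The matched sequence.* Fix a grid point $x$, and let $x_j$ be as in Step 4. Write $u_j=p(x_j)$, and let $\hat u_j,\hat v_j$ be the quantities above evaluated at $x_j$. Both $\hat u_j$ and $u_{j+1}$ lie in $[0,u_j]$.

The function $\Phi(u)=\varphi\{v,p^{-1}(u)\}$ has a bounded second derivative and satisfies $0\le\Phi(u)\le\kappa u$. Hence $|\Phi'(u)|\le1+Lu$. By (A9) and (A11), $u_{j+1}=\Phi(u_j)+O(\Delta)$, so $u_j\le\kappa^j+O(\Delta)$. Since $J\Delta\le Jh\to0$ and $\kappa^J\le h^2$,
$$
\sum_{j\le J}u_j=O(1),\qquad u_J=O(\Delta).\tag{A12}
$$
Let $x_j^*=\sigma_v^j(x)$ and $u_j^*=p(x_j^*)\le\kappa^j$. Then
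$$
|u_{j+1}-u_{j+1}^*|\le\{1+L(u_j+u_j^*)\}\,|u_j-u_j^*|+L\Delta .
$$
By (A12), the product of the factors in braces is bounded. Therefore $|u_j-u_j^*|=O(J\Delta)$ for $j\le J$.

Define the nonrandom points $y_{kj}(x)=(G^{-1}(v_k|x_j^*),x_j^*)$. By (A9), the point $(t_k(x_j),x_j)$ is within $O(J\Delta)$ of $y_{kj}(x)$. The gradient bound in Lemma 2(b) gives
$$
\sum_{j<J}\big|N\{t_k(x_j),x_j\}-N\{y_{kj}(x)\}\big|=O(J^2h^{1/2}\Delta)=O(\Delta).\tag{A13}
$$

*Telescoping the product.* Bounding each factor separately would put $J$ in the exponent of Gronwall's inequality. We avoid this by the cancellation used for Theorem 1. Put $\alpha=c(0,v)/f(0,v)$ and $\chi=\ell-\alpha Q$. Then $\partial_u\chi=-c/q+\alpha f$ is Lipschitz and vanishes at $(0,v)$. By (A9) and (A11),
$$
\chi(u_j,\hat v_j)-\chi(\hat u_j,\hat v_j)=\int_{\hat u_j}^{u_j}\partial_u\chi(s,\hat v_j)\,ds
=\chi(u_j,v)-\chi(u_{j+1},v)+O(u_j\Delta).
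$$
Write $\Gamma(y)=\chi\{p(y),v\}+\alpha z_k(y)$, so that $\Gamma(y)=\ell\{p(y),v\}+O(\Delta)$. From (3), (A8) and (A10),
$$
\begin{aligned}
\log\rho\{t_k(x_j),x_j\}&=\ell(u_j,\hat v_j)-\ell(\hat u_j,\hat v_j)\\
&=\Gamma(x_j)-\Gamma(x_{j+1})+O(u_j\Delta+h^2)+O(\Delta)\,\mathbf 1(x_{j+1}=0<x_j).
\end{aligned}
$$
The indicator equals one for at most one $j$. Sum over $j<J$, and use (A12) and $\ell(u_J,v)=O(u_J)$. This gives
$$
\sum_{j<J}\log\rho\{t_k(x_j),x_j\}=\ell\{p(x),v\}+O(\Delta+Jh^2).
$$
Now add the estimation error from Lemma 2(b) and (A13), and exponentiate. The square of the sum of the $N$ terms is $O(J^2h^3)=O(h^2)$. Hence
$$
\prod_{j<J}\widehat\rho\{t_k(x_j),x_j\}=q\{p(x),v_k\}\Big[1+\sum_{j<J}N\{y_{kj}(x)\}\Big]+O(\Delta_k+Jh^2).\tag{A14}
$$

*Closing the induction.* We have $Q\{p(x),v_{l+1}\}=Q\{p(x),v_l\}-\eta\, q\{p(x),v_l\}+O(\eta^2)$. Summing Step 4 over $l\le k$ and using (A14),
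$$
z_{k+1}(x)-Q\{p(x),v_{k+1}\}=-\sum_{j<J}\eta\sum_{l\le k}q\{p(x),v_l\}\,N\{y_{lj}(x)\}+O\Big(Jh^2+\eta\sum_{l\le k}\Delta_l\Big).
$$
Each inner sum has the form in Lemma 2(c), because $G\{y_{lj}(x)\}=v_l$ and $q\le1$. As $x$, $j$ and $k$ vary, there are $O(J\eta^{-2})\le n^2$ such sequences, all nonrandom. This is the family to which the lemma is applied. The double sum is therefore $O(Jh^2)$, and
$$
\Delta_{k+1}\le LJh^2+L\eta\sum_{l\le k}\Delta_l .
$$
The discrete Gronwall inequality gives $\Delta_{k+1}\le Le^{L}Jh^2$, which is below $h$ for large $n$. The induction closes, and $\Delta_{k_0}=O(Jh^2)$.

*The estimators in (7).* Let $G(t|x)\le v_0$. Some $v_k$ lies within $\eta$ of $G(t|x)$, so the minimum in Step 5 is $O(Jh^2)$. Since $q$ is bounded below, $v_{\hat k}-G(t|x)=O(Jh^2)$. By (A9) and (A11),
$$
\widehat S(t|x)=1-p\{\widehat\sigma_{\hat k}(x)\}+O(h^2)=1-\varphi(v_{\hat k},x)+O(Jh^2)=S(t|x)+O(Jh^2).
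$$
The almost sure statement follows from the Borel–Cantelli lemma. ∎

**Proof of Proposition 3.** Let $X$ and $C$ be independent and uniform on $[0,1]$, with independent censoring and $\pi=1$. For $i=0,1$, take $F_i(t|x)=p_i(x)\min(t,1)$, where
$$
p_0(x)=x/2,\qquad p_1(x)=x/2+g^2A\{(x-1/2)/g\},\qquad g=n^{-1/5}.
$$
Here $A$ is smooth, is supported in $[-1,1]$ and has $A(0)=1$. For large $n$, Assumptions 1 and 4 hold with common bounds, $v_0=\kappa=1/2$ and $\bar t=3/4$. The two values of $S(1/2\,|\,1/2)$ differ by $g^2/2$.

The laws of $(X,Y,C)$ differ only in the Bernoulli law of $\nu$ given $X$. The Kullback–Leibler divergence $D$ between the two samples is therefore $O(ng^5)=O(1)$. Any test between two laws with divergence $D$ has maximal error probability at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the value of $S(1/2\,|\,1/2)$ nearer to the estimate. ∎
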